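# A Margin Analysis without Independence: Sharp Equilibrium Margin Bounds at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The Equilibrium margin (Emargin) bound of Wang et al. (2011) limits the relative entropy between the training margin error and the true error of a voting classifier. Its strongest successor for finite base classes, due to Larsen and Schalburg (2025), is optimal up to an unspecified constant factor. Both results require independent and identically distributed examples. We drop this requirement: each example may depend arbitrarily on the past, and the true error is measured under the average of the conditional distributions. In this generality we prove an explicit bound that is uniformly sharper than the Emargin bound, and a second bound that implies the theorem of Larsen and Schalburg. The second bound has coefficient one on the confidence term, and it gives the coefficient of the complexity term as an explicit function of the margin, the error rate and the confidence level. For error rates up to one half, independent examples attain this coefficient up to a doubly logarithmic remainder. Thus dependence costs nothing in the worst case, even in the leading constant.

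## 1. Introduction

Boosting algorithms such as AdaBoost (Freund and Schapire, 1997) output a weighted vote over a set $\mathcal H$ of base classifiers. Schapire et al. (1998) showed that a vote with large margins on most of its $n$ training examples generalizes well, however many voters it has. Breiman (1999) obtained a faster rate when all margins are large. Wang et al. (2011) unified the two results in the Emargin bound, which is stated through the Bernoulli relative entropy. Related bounds were given by Langford et al. (2001) and Gao and Zhou (2013).

Later work determined the order of the best possible bound. Grønlund et al. (2019, 2020) proved lower bounds, and Larsen and Schalburg (2025) matched them for finite $\mathcal H$ up to a constant factor. Høgsgaard and Larsen (2025) and Høgsgaard (2026) treated classes of finite VC dimension.

These results assume independent and identically distributed (i.i.d.) examples. The assumption fails for time series, and whenever earlier observations influence which data are collected next. Habib and Shihab (2026) give margin bounds for stationary mixing sequences, at a price that depends on the mixing rate. For arbitrary sequences, the older proofs can be repeated with martingale tail inequalities, but they keep a superfluous factor $\log n$. The proof of the optimal rate uses symmetrization and contraction for independent variables. The general sequential form of contraction loses logarithmic factors (Rakhlin et al., 2015).

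In this paper we prove margin bounds that make no assumption on the data-generating process, and that improve on the earlier finite-class bounds even for i.i.d. data. The first keeps the form of the Emargin bound and reduces its constant from $8$ to the best possible value $2$. The second, our main result, removes $n$ from the complexity term and identifies how complexity and confidence trade off. Two different relative entropies govern this trade-off, and the confidence level decides which of them is active.

Section 2 reviews the earlier bounds. Section 3 states the new ones, Section 4 interprets them, and Section 5 gives the lower bound. The proofs are collected in Section 6, and Section 7 concludes.

## 2. Background

Let $\mathcal H$ be a finite set of at least two functions from $\mathcal X$ to $\{-1,+1\}$. A voting classifier $f$ is a convex combination of members of $\mathcal H$. Its margin on an example $(x,y)$ is $yf(x)$, and it errs when the margin is at most zero. Logarithms are natural, and $0<\delta<1$.

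The examples $(x_t,y_t)$, $t\ge1$, form an arbitrary process adapted to a filtration $(\mathcal F_t)$. Let $\mathcal D_t$ be the conditional distribution of the $t$th example given $\mathcal F_{t-1}$. Write $P_{\mathcal S}$ for frequencies among the first $n$ examples, and put
$$\bar{\mathcal D}=\frac1n\sum_{t=1}^n\mathcal D_t .$$
We bound $P_{\bar{\mathcal D}}(yf(x)\le0)$.

For i.i.d. examples with distribution $\mathcal D$ we have $\bar{\mathcal D}=\mathcal D$, so this is the usual generalization error. For independent examples from different sources it is the error on their mixture. For a time series it is the average one-step-ahead error along the observed path, which can differ from the error under a stationary law.

Let
$$D(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},$$
and let $D^{-1}(q,u)$ be the solution $p\ge q$ of $D(q\|p)=u$. For a given $f$, put
$$\hat\theta(q)=\sup\{\theta\in(0,1]:P_{\mathcal S}(yf(x)\le\theta)\le q\}.$$

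**Theorem 1 (Wang et al., 2011)** *Suppose the examples are i.i.d., $|\mathcal H|>8$ and $n>1$. With probability at least $1-\delta$, all voting classifiers $f$ satisfy*
$$P_{\mathcal D}(yf(x)\le0)\le\frac{\log|\mathcal H|}n+\inf_qD^{-1}\big(q,u[\hat\theta(q)]\big).$$
*Here $q$ ranges over the multiples of $1/n$ with $P_{\mathcal S}(yf(x)\le\sqrt{8/|\mathcal H|})\le q<1$, and*
$$u(\theta)=\frac1n\Big(\frac8{\theta^2}\log\frac{2n^2}{\log|\mathcal H|}\,\log(2|\mathcal H|)+2\log|\mathcal H|+\log\frac n\delta\Big).$$

The minimizing $q$ is called the Emargin error, and the corresponding $\hat\theta(q)$ is the Emargin. The best known rate is the following.

**Theorem 2 (Larsen and Schalburg, 2025)** *There is an absolute constant $C$ with the following property. Suppose the examples are i.i.d. and $n\ge C$. With probability at least $1-\delta$, all voting classifiers $f$ and all $\theta\in(\sqrt{e\log|\mathcal H|/n},1]$ satisfy*
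$$P_{\mathcal D}(yf(x)\le0)\le q+C\left(\sqrt{q\Big(\nu\log\frac eq+\frac{\log(e/\delta)}n\Big)}+\nu\log\frac1\nu+\frac{\log(e/\delta)}n\right),$$
*where $q=P_{\mathcal S}(yf(x)\le\theta)$ and $\nu=\log|\mathcal H|/(n\theta^2)$.*

Our proofs use neither theorem.

## 3. Emargin Bounds for Dependent Data

From now on the process generating the examples is arbitrary. We begin with a bound whose constants are all explicit.

**Theorem 3** *Let $n>\log|\mathcal H|$. With probability at least $1-\delta$, all voting classifiers $f$ satisfy*
$$P_{\bar{\mathcal D}}(yf(x)\le0)\le\frac{\log|\mathcal H|}n+\inf_qD^{-1}\big(q,\tilde u[\hat\theta(q)]\big).$$
*Here $q$ ranges over the multiples of $1/n$ with $P_{\mathcal S}(yf(x)\le0)\le q<1$, and*
$$\tilde u(\theta)=\frac1n\left(\Big(\frac2{\theta^2}\log\frac{2n}{\log|\mathcal H|}+1\Big)\log(2|\mathcal H|)+\log\frac n\delta\right).$$

We have $\tilde u<u$, and the infimum is over a set at least as large as in Theorem 1. Hence Theorem 3 is sharper than Theorem 1 for every sample and every voting classifier.

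The main result involves two functions of the margin:
$$c_0(\theta)=D\Big(\frac12\Big\|\frac{1+\theta}2\Big)=-\frac12\log(1-\theta^2),\qquad c_1(\theta)=D\Big(\frac{1+\theta}2\Big\|\frac12\Big).$$
Their power series show that $\theta^2/2\le c_1\le c_0\le\theta^2/(2-2\theta^2)$. For $0<p<1$ and $r\ge1$, define
$$N^*=\max\left\{\frac{\log(r/p)}{c_0(\theta)},\ \frac{\log(r/(1-p))}{c_1(\theta)}\right\},\qquad\Lambda=\log\frac{4r}{p(1-p)}.\tag{1}$$
Note that $\Lambda>e$ and $\theta^2N^*\le2\Lambda$.

**Theorem 4** *For every $\bar\theta\in(0,1)$ there is a constant $C$, depending only on $\bar\theta$, such that for each $n$ the following holds with probability at least $1-\delta$. For all voting classifiers $f$, all $\theta\in(0,\bar\theta]$, and all $q<p<1$ with*
$$P_{\mathcal S}(yf(x)<\theta)\le q,\qquad P_{\bar{\mathcal D}}(yf(x)\le0)\ge p,\tag{2}$$
*we have*
$$nD(q\|p)\le N^*\log|\mathcal H|+\log\frac1\delta+C\Big(\frac{\log|\mathcal H|}{\theta^2}\log\Lambda+\Lambda\Big),\tag{3}$$
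*where $N^*$ and $\Lambda$ are evaluated at*
$$r=1+\frac{\theta^2\log(1/\delta)}{\log|\mathcal H|}.$$
*The statement holds for all $n$ simultaneously if $\delta$ is replaced, in (3) and in $r$, by $\delta/(2\lceil\log_2 2n\rceil^2)$.*

The last sentence allows the sample size itself to be chosen by looking at the data.

## 4. Explanation of the Bounds

For a single classifier, the Chernoff bound gives $nD(q\|p)\le\log(1/\delta)$. A union bound over $|\mathcal H|^N$ classifiers adds $N\log|\mathcal H|$. So $N^*$ can be read as the number of voters one pays for. Theorem 1 pays for about $8\theta^{-2}\log(n^2/\log|\mathcal H|)$ voters, whereas the formula for $N^*$ does not contain $n$.

Relative to $N^*\log|\mathcal H|$, the remainder in (3) has size
$$O\Big(\frac{\log\Lambda}\Lambda+\frac{\theta^2}{\log|\mathcal H|}\Big).$$
For large base classes it is therefore negligible if either the error rate is small or the confidence is high.

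These two situations lead to different constants. If $r$ is bounded and $p\to0$, the first entry of the maximum in (1) is active, and $N^*\sim\log(1/p)/c_0$. If $p$ is fixed and $r\to\infty$, the second is active, and $N^*\sim(\log r)/c_1$. The lower bound will show why. Turning one correctly classified point into an error uses up $c_0$ units of $\log|\mathcal H|$, and the opposite change uses up $c_1$ units.

If we ignore constant factors, we recover Theorem 2 without its independence assumption.

**Corollary 5** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, all voting classifiers $f$ and all $\theta\in(0,1]$ satisfy*
$$P_{\bar{\mathcal D}}(yf(x)\le0)\le q+C\left(\sqrt{q\Big(\nu\log\frac eq+\beta\Big)}+\nu\log\Big(e+\frac1\nu\Big)+\beta\right),$$
*where $q=P_{\mathcal S}(yf(x)\le\theta)$, $\nu=\log|\mathcal H|/(n\theta^2)$ and $\beta=\log(1/\delta)/n$.*

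## 5. Optimality

Let $\log|\mathcal H|\sim\kappa n$ and $\log(1/\delta)/n\to\beta$. After division by $n$, inequality (3) becomes in the limit
$$D(q\|p)\le\beta+\kappa\big(N^*+C\theta^{-2}\log\Lambda\big).$$
The next theorem shows that this is correct up to the constant in front of $\log\Lambda$, already for i.i.d. data.

**Theorem 6** *For every $\bar\theta\in(0,1)$ there is a constant $C'$ with the following property. Let $0<\theta\le\bar\theta$, $0\le q<p\le1/2$, $\kappa>0$ and $\beta\ge0$. Evaluate (1) at $r=1+\theta^2\beta/\kappa$, and suppose that*
$$D(q\|p)<\beta+\kappa\big(N^*-C'\theta^{-2}\log\Lambda\big).\tag{4}$$
*Then for all large $n$ there are a class $\mathcal H$ with $\log|\mathcal H|\le\kappa n$ and a distribution $\mathcal D$ for which the following holds. For $n$ i.i.d. examples from $\mathcal D$, the probability that some voting classifier satisfies (2) is at least $e^{-\beta n}$ if $\beta>0$, and tends to one if $\beta=0$.*

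For example, fix $\theta<1$ and $q<p\le1/2$. Theorems 4 and 6 show that the worst-case probability of (2) decays in $n$ with exponent
$$D(q\|p)-\frac\kappa{c_1(\theta)}\Big(\log\frac1\kappa+O\big(\log\log\tfrac1\kappa\big)\Big)\qquad(\kappa\to0).$$
This is true whether the worst case is taken over i.i.d. data or over all processes.

Consequently, a bound of the form of Theorem 3, whose complexity term does not depend on $\delta$, must contain the factor $\log(n/\log|\mathcal H|)$. Since $\theta^2/c_1(\theta)\to2$ as $\theta\to0$, the constant $2$ in $2/\theta^2$ cannot be lowered.

## 6. Proofs

We identify an example with the vector $z=(yh(x))_{h\in\mathcal H}$, which takes finitely many values. The $t$th example is $Z_t$. We identify a voting classifier with its weight vector, and write $f(z)=\sum_hf_hz_h$ for its margin. Put
$$q_f(\theta)=P_{\mathcal S}(f<\theta),\qquad p_f=P_{\bar{\mathcal D}}(f\le0).$$

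Let $\mathrm{KL}$ denote relative entropy, and let $d(v\|m)=D(\frac{1+v}2\|\frac{1+m}2)$. Pinsker's inequality gives $d(v\|m)\ge(v-m)^2/2$.

For $0<s<1$, define
$$\Phi_s(q,p)=q\log(1-s)-\log(1-sp).$$
This function decreases in $q$ and increases in $p$. For $0\le q<p<1$ it increases in $s$ up to $s^*=\frac{p-q}{p(1-q)}$, and its supremum over $s$ is $D(q\|p)$. We also use
$$\frac{(p-q)^2}{2p(1-q)}\le D(q\|p)\le\frac{(p-q)^2}{p(1-p)}.\tag{5}$$
The first inequality follows from $D(q\|p)=\int_q^p\frac{t-q}{t(1-t)}dt$, and the second from $\log x\le x-1$.

The letter $C$ denotes constants that depend only on $\bar\theta$ and may change from line to line.

### 6.1 Proof of Theorem 3

We follow a voting classifier by entropy projections, as in the analysis of multiplicative online algorithms (Littlestone, 1988; Kivinen and Warmuth, 1999). The projections are made at training examples with large margin and at fictitious examples on which the classifier errs. Høgsgaard (2026) uses a ghost sample consisting only of errors for i.i.d. data with zero margin error. The recursion in Lemma 9 is a sequential relative of that device.

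Fix $\theta\in(0,1)$ and a real number $N>0$. Let $\mu$ be a distribution on $\mathcal H$ with full support, let $z$ be an example, and let $m=\mu(z)$ be its margin. If $|m|<1$, the weights
$$\mu_h\,\frac{1+vz_h}{1+mz_h}$$
define a distribution whose margin at $z$ is $v$. We use two such updates.

- Let $\mu^{\uparrow z}$ be this distribution with $v=\theta$ if $-1<m<\theta$, and let it be $\mu$ otherwise.
- Let $\mu^{\downarrow z}$ be this distribution with $v=0$ if $0<m<1$, and let it be $\mu$ otherwise.

Both have full support. Let $\tilde m$ be the point of $[0,\theta]$ nearest to $m$, and put
$$\alpha(\mu,z)=e^{-Nd(\theta\|\tilde m)},\qquad\omega(\mu,z)=e^{-Nd(0\|\tilde m)}.$$

**Lemma 7** *If $f(z)\ge\theta$, then $\mathrm{KL}(f\|\mu)-\mathrm{KL}(f\|\mu^{\uparrow z})\ge d(\theta\|\tilde m)$. If $f(z)\le0$, then $\mathrm{KL}(f\|\mu)-\mathrm{KL}(f\|\mu^{\downarrow z})\ge d(0\|\tilde m)$.*

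**Proof of Lemma 7.** If $|m|=1$, then $f(z)=m$. Hence, whenever the update leaves $\mu$ unchanged, both sides vanish. Otherwise the left side equals
$$\frac{1+f(z)}2\log\frac{1+v}{1+m}+\frac{1-f(z)}2\log\frac{1-v}{1-m}.$$
This is affine in $f(z)$, its slope has the sign of $v-m$, and it equals $d(v\|m)$ at $f(z)=v$. So it is at least $d(v\|m)\ge d(v\|\tilde m)$. ∎

For $0<\epsilon_0\le\epsilon_1\le1$, put $b=1+\epsilon_0-\epsilon_1$. Call the pair $(\epsilon_0,\epsilon_1)$ *admissible* for $(\theta,N)$ if
$$e^{-Nd(\theta\|m)}+b\,e^{-Nd(0\|m)}\le1+\epsilon_0\qquad\text{for all }m\in[0,\theta].\tag{6}$$
In that case $\alpha+b\omega\le1+\epsilon_0$ everywhere.

**Lemma 8** *If $\epsilon=2e^{-N\theta^2/2}\le1$, then $(\epsilon,\epsilon)$ is admissible for $(\theta,N)$.*

**Proof of Lemma 8.** Put $\lambda=N\theta^2/2$. By Pinsker's inequality it suffices to bound
$$g(x)=e^{-\lambda x^2}+e^{-\lambda(1-x)^2}$$
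on $[0,1]$. The function is symmetric about $1/2$ and $g'(0)>0$, so its maximum is attained at a critical point $x\in(0,1/2]$. With $y=\lambda x$, the equation $g'(x)=0$ gives
$$\frac x{1-x}=e^{2y-\lambda},\qquad g(x)=\frac{e^{-xy}}{1-x}.$$
If $y\ge2$, then $g(x)\le1$. Otherwise we use $e^{-xy}\le1-xy+xy^2/4$ to get
$$g(x)-1\le\frac x{1-x}\Big(1-\frac y2\Big)^2=e^{-\lambda}\Big[e^y\Big(1-\frac y2\Big)\Big]^2\le\frac{e^2}4e^{-\lambda}\le\epsilon.\qquad∎$$

**Lemma 9** *Let $(\epsilon_0,\epsilon_1)$ be admissible for $(\theta,N)$, and let $0<s<1$. With probability at least $1-\delta$, for all $n$ and all $f$,*
$$n\Phi_s\big(q_f(\theta),\,bp_f-\epsilon_0\big)\le N\log|\mathcal H|+\log\frac1\delta.$$

**Proof of Lemma 9.** Define
$$F_t(f)=\frac{1-sI[f(Z_t)<\theta]}{1+s\epsilon_0-sb\,\mathcal D_t(f\le0)},$$
which lies in $(0,1/(1-s)]$. Let $\tau$ be a stopping time bounded by an integer $T$. Let $\mathcal M$ be the countable set of distributions reachable from the uniform distribution by finitely many updates. For $\mu\in\mathcal M$, put
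$$V_t(\mu)=\sup_f\ e^{-N\,\mathrm{KL}(f\|\mu)}\prod_{t<i\le\tau}F_i(f).$$
The product depends on $f$ only through two subsets of a finite set, so $V_t(\mu)$ is measurable.

We prove by backward induction that
$$E[V_t(\mu)\mid\mathcal F_t]\le1\qquad\text{for all }\mu\in\mathcal M.\tag{7}$$
This is clear for $t=T$. Suppose it holds for $t$. On $\{\tau<t\}$ we have $V_{t-1}\le1$, so we work on the event $\{\tau\ge t\}\in\mathcal F_{t-1}$. The definition of $F_t$ can be rewritten as
$$(1+s\epsilon_0)F_t(f)=1-s+sI[f(Z_t)\ge\theta]+sb\sum_z\mathcal D_t(z)I[f(z)\le0]\,F_t(f).$$
Multiply by $e^{-N\mathrm{KL}(f\|\mu)}\prod_{t<i\le\tau}F_i(f)$, apply Lemma 7 to the terms containing indicators, and take suprema. This gives
$$(1+s\epsilon_0)V_{t-1}(\mu)\le(1-s)V_t(\mu)+s\,\alpha(\mu,Z_t)V_t(\mu^{\uparrow Z_t})+sb\sum_z\mathcal D_t(z)\,\omega(\mu,z)V_{t-1}(\mu^{\downarrow z}).$$

Let
$$W=\max\Big\{1,\ \sup_{\mu\in\mathcal M}E[V_{t-1}(\mu)\mid\mathcal F_{t-1}]\Big\},$$
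which is finite. Condition first on $\mathcal F_t$ and then on $\mathcal F_{t-1}$. By the induction hypothesis and (6),
$$(1+s\epsilon_0)E[V_{t-1}(\mu)\mid\mathcal F_{t-1}]\le1-s+sW\sum_z\mathcal D_t(z)(\alpha+b\omega)(\mu,z)\le1-s+sW(1+\epsilon_0).$$
The last expression is also at least $1+s\epsilon_0$. Hence $(1+s\epsilon_0)W\le1-s+sW(1+\epsilon_0)$, which says that $W\le1$. This proves (7).

For the uniform distribution $\mu$ we have $\mathrm{KL}(f\|\mu)\le\log|\mathcal H|$. Therefore
$$E\sup_f\prod_{t\le\tau}F_t(f)\le|\mathcal H|^N.$$
Let $\tau$ be the smaller of $T$ and the first time at which this supremum exceeds $|\mathcal H|^N/\delta$. By Markov's inequality and the limit $T\to\infty$, the probability that it ever does so is at most $\delta$.

Finally, concavity of the logarithm gives $\sum_{t\le n}\log F_t(f)\ge n\Phi_s(q_f(\theta),bp_f-\epsilon_0)$. ∎

**Proof of Theorem 3.** Put $\epsilon=\log|\mathcal H|/n$ and $\lambda=\log(2/\epsilon)$. For each integer $N>2\lambda$, let
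$$\theta_N=\sqrt{2\lambda/N},\qquad u_N=\frac1n\Big(N\log(2|\mathcal H|)+\log\frac n\delta\Big).$$
By Lemma 8, $(\epsilon,\epsilon)$ is admissible for $(\theta_N,N)$.

Fix $q\in\{0,\frac1n,\dots,\frac{n-1}n\}$ and $p'\in(D^{-1}(q,u_N),1)$. Choose $s$ with $\Phi_s(q,p')>u_N$. By Lemma 9, the probability that some $f$ has $q_f(\theta_N)\le q$ and $p_f-\epsilon\ge p'$ is at most $\delta2^{-N}/n$.

Let $p'$ decrease to $D^{-1}(q,u_N)$, and sum over $N$ and $q$. With probability at least $1-\delta$, for all $N$, $q$ and $f$,
$$q_f(\theta_N)\le q\quad\Longrightarrow\quad p_f\le\epsilon+D^{-1}(q,u_N).$$
Given $f$ and $q$, take $N=\lfloor2\lambda/\hat\theta(q)^2\rfloor+1$. Then $\theta_N<\hat\theta(q)$, so $q_f(\theta_N)\le q$. Also $u_N\le\tilde u[\hat\theta(q)]$, and the theorem follows. ∎

### 6.2 Proof of Theorem 4

We first find admissible pairs with the right exponents. On $(0,\bar\theta]$ we have $c_i'(\theta)\le C\theta$ for $i=0,1$. Hence
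$$c_i(\theta')\ge c_i(\theta)-C\theta^2/L\qquad\text{whenever }(1-1/L)\theta\le\theta'\le\theta.\tag{8}$$

**Lemma 10** *There are constants $C_1\ge1$ and $L_0\ge2$ with the following property. Let $\theta\le\bar\theta$, $L\ge L_0$ and $N=L/\theta^2$. Then*
$$\epsilon_i=C_1e^{-Nc_i(\theta)},\qquad i=0,1,\tag{9}$$
*satisfy $\epsilon_0\le\epsilon_1\le1/4$, and the pair is admissible for $(\theta',N)$ whenever $(1-1/L)\theta\le\theta'\le\theta$.*

**Proof of Lemma 10.** We have $\partial_md(v\|m)=(m-v)/(1-m^2)$, which is at most $C\theta$ in absolute value for $v,m\in[0,\theta]$. We check (6) at margin $\theta'$ in three ranges.

If $m\le\theta/L$, then (8) shows that the first term is at most $\epsilon_1$, provided $C_1$ is large. The second term is at most $b$.

If $m\ge\theta'-\theta/L$, the second term is likewise at most $\epsilon_0$. The first is at most $1$.

Otherwise $m$ has distance at least $\theta/L$ from both $0$ and $\theta'$, and distance at least $\theta/4$ from one of them. By Pinsker's inequality the sum is at most $e^{-1/(2L)}+e^{-L/32}$, which is below $1$ for large $L$.

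Finally, $\epsilon_0\le\epsilon_1\le C_1e^{-L/2}\le1/4$ for large $L$. ∎

Lemma 9 shifts the error $p_f$ by about $\epsilon_0+\epsilon_1p_f$. The next lemma multiplies this shift by $s$, up to a power of $L$. This is what removes $n$ from the bound.

The proof combines three known devices: coding by an online learner (Ben-David et al., 2009; Alon et al., 2021), sampling of voters (Schapire et al., 1998), and chaining with a change of measure (Audibert and Bousquet, 2007). The online learner supplies the first link of the chain, and only that link contributes to the leading term.

**Lemma 11** *There is a constant $C_2$ such that, after enlarging $L_0$, the following holds. Take $\theta,L,\epsilon_0,\epsilon_1$ as in Lemma 10, and $0<s<1$. With probability at least $1-\delta$, for all $n$, all $f$, all $q\ge q_f(\theta)$ and all $p\in[0,p_f]$,*
$$n\Phi_s\big(q,\ p-C_2L^4s(\epsilon_0+\epsilon_1p)\big)\le(L+C_2)\frac{\log|\mathcal H|}{\theta^2}+\log\frac1\delta.$$

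**Proof of Lemma 11.** We choose $C_2$ large below, and then enlarge $L_0$ so that $C_2L^4\epsilon_1\le1/2$. The second argument of $\Phi_s$ then increases with $p$, so it suffices to treat $q=q_f(\theta)$ and $p=p_f$.

If $C_2L^4s\ge1$, Lemma 9 gives the claim. Assume therefore that $s<1/(C_2L^4)$, and put
$$\Gamma=\frac{\log|\mathcal H|}{\theta^2},\qquad\theta'=\Big(1-\frac1L\Big)\theta,\qquad\eta=-\log(1-s)\le2s,\qquad\rho=L^3\eta^2\le1.$$
Let $a_j=2^{-j}L^{-3}$ for $j\ge1$. Let $J\ge1$ be the largest index with $a_J\ge\eta$, and put $a_0=1-\sum_{j=1}^Ja_j$. The maximality of $J$ gives
$$\eta4^{-J}\le2\rho.\tag{10}$$

*Step 1: a sequence of error indicators.* For $j\ge1$, let
$$\Delta_j=\frac\theta{4Lj(j+1)},\qquad N_j=\Big\lceil\frac2{\Delta_j^2}\log\frac{2\cdot4^j}{\epsilon_0}\Big\rceil,$$
and let $N_0=0$. Since $\log(1/\epsilon_0)\le CL$, we have $N_j\le CL^3j^5/\theta^2$. Thus
$$\sum_ja_jN_j\log|\mathcal H|\le C\Gamma.\tag{11}$$

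Given a sequence $h_1,h_2,\dots$ in $\mathcal H$, let $g_j$ be the average of its first $N_j$ members. Define
$$\ell_j(z)=\begin{cases}1&\text{if }g_j(z)\le\theta'+\theta/(2Lj),\\0&\text{if }g_j(z)>\theta-\theta/(2Lj),\\\ell_{j-1}(z)&\text{otherwise.}\end{cases}$$
For $j=1$ the two thresholds coincide, so the third case does not occur.

Suppose the $h_i$ are drawn independently from $f$. By Hoeffding's inequality, $|g_j(z)-f(z)|<\Delta_j$ except with probability $\epsilon_04^{-j}$. Each threshold moves outward by $2\Delta_j$ between levels $j$ and $j+1$. So $\ell_{j+1}(z)\ne\ell_j(z)$ forces $|g_{j+1}(z)-g_j(z)|>2\Delta_j$. For every $z$ and $j\ge1$ we obtain
$$\begin{aligned}\Pr(\ell_{j+1}(z)\ne\ell_j(z))&\le2\epsilon_04^{-j},\\\Pr(\ell_j(z)=1)&\le\epsilon_04^{-j}\quad\text{if }f(z)\ge\theta,\\\Pr(\ell_j(z)=0)&\le\epsilon_04^{-j}\quad\text{if }f(z)<\theta'.\end{aligned}\tag{12}$$

*Step 2: the first link.* Use the updates and the functions $\alpha,\omega$ of Section 6.1 with parameters $(\theta',N)$. Start from the uniform distribution $\mu_1$.

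At time $t$, with probability $\rho$, draw a ghost example $z$ from $\mathcal D_t$ and give it one of the labels *up*, *down* and *skip*. Set $\mu_{t+1}$ equal to $\mu_t^{\uparrow z}$, $\mu_t^{\downarrow z}$ or $\mu_t$ accordingly. If there is no ghost, set $\mu_{t+1}=\mu_t$. At time $t$, define
$$\ell_0(z)=I[\mu_t(z)\le\theta'/2].$$

Given the data and the distributions $\mathcal D_t$, we consider two laws for the auxiliary variables. The ghosts are drawn in the same way under both.

- Under the *reference law*, the $h_i$ are independent and uniform. A ghost is labeled up with probability $\frac{1-\epsilon_0}{1+\epsilon_0}\alpha(\mu_t,z)$ and down with probability $\frac{1-\epsilon_0}{1+\epsilon_0}b\,\omega(\mu_t,z)$. It is skipped with the remaining probability, which is at least $\epsilon_0$ by admissibility.
- Under the *law guided by $f$*, the $h_i$ are drawn independently from $f$. A ghost is labeled up if $f(z)\ge\theta'$, down if $f(z)\le0$, and skip otherwise.

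Write $E_{\rm ref}$ and $E_f$ for the corresponding expectations. For a function $\psi$ of $z$, which may also depend on $t$ and on the auxiliary variables, put
$$\langle\psi\rangle=E_f\,\frac1n\sum_{t\le n}\mathcal D_t\psi.$$
Let $w=\langle\ell_JI[f>0]\rangle$. By (12),
$$\langle I[0<f<\theta']\rangle\le2w,\qquad\langle\ell_J\rangle\ge p_f+w-\epsilon_04^{-J}.\tag{13}$$

Under the guided law, Lemma 7 shows that $\mathrm{KL}(f\|\mu_t)$ never increases. Its total decrease is at most $\log|\mathcal H|$. This has two consequences.

First, the sum of $-\log\alpha$ over up labels and $-\log\omega$ over down labels is at most $N\log|\mathcal H|=L\Gamma$. Let $R$ be the relative entropy of the guided law of the ghosts and labels up to time $n$ with respect to their reference law. It equals the expected negative log-probability of the labels under the reference rule. Using $\log\frac{1+\epsilon_0}{1-\epsilon_0}\le3\epsilon_0$, $-\log b\le2\epsilon_1$ and (13), we get
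$$R\le L\Gamma+n\rho\,(3\epsilon_0+2\epsilon_1p_f+CLw).\tag{14}$$

Second, call $z$ a *mistake* at time $t$ if $f(z)\ge\theta'$ and $\ell_0(z)=1$, or if $f(z)\le0$ and $\ell_0(z)=0$. A ghost that is a mistake decreases the relative entropy by at least $\theta'^2/8\ge\theta^2/32$. So there are at most $32\Gamma$ such ghosts. Their expected number is $n\rho\langle I[\text{mistake}]\rangle$. Now
$$|\ell_J-\ell_0|\le I[\text{mistake}]+I[0<f<\theta']+(1-\ell_J)I[f\le0]+\ell_JI[f>0].$$
Together with (12) and (13), this gives $\langle|\ell_1-\ell_0|\rangle\le32\Gamma/(n\rho)+3w+\epsilon_0$. Using (12) once more,
$$\Theta:=\sum_{j=1}^J\frac{\eta^2}{a_j}\langle|\ell_j-\ell_{j-1}|\rangle=\rho\sum_{j=1}^J2^j\langle|\ell_j-\ell_{j-1}|\rangle\le C\Big(\frac\Gamma n+\rho w+\rho\epsilon_0\Big).\tag{15}$$

*Step 3: one martingale for the whole chain.* At time $t$, put
$$\xi_0=-\eta\ell_0,\qquad\xi_j=-\eta\ell_0-\frac\eta{a_j}(\ell_j-\ell_{j-1})\quad(1\le j\le J).$$
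Then $\sum_{j=0}^Ja_j\xi_j=-\eta\ell_J$. Since $\eta\le a_j$, and $1+x\le e^x\le1+x+x^2$ for $|x|\le1$, we have
$$\sum_{j=0}^Ja_je^{\xi_j}\le e^{-\eta\ell_0}\big(1-\eta(\ell_J-\ell_0)\big)+\sum_{j=1}^J\frac{\eta^2}{a_j}|\ell_j-\ell_{j-1}|,$$
and the first term on the right is at most $e^{-\eta\ell_J}=1-s\ell_J$. Hence
$$\Big\langle\sum_ja_je^{\xi_j}\Big\rangle\le1-s\langle\ell_J\rangle+\Theta.\tag{16}$$

Define
$$X_{j,n}=E_{\rm ref}\prod_{t\le n}\frac{e^{\xi_j(Z_t)}}{\mathcal D_te^{\xi_j}}.$$
Generate the reference law from uniform random variables independent of the data and the filtration. When these variables are fixed, the function $\xi_j$ used at time $t$ is $\mathcal F_{t-1}$-measurable. So each $X_{j,n}$ is a nonnegative martingale with mean one, and it does not depend on $f$. By the maximal inequality for such martingales, with probability at least $1-\delta$,
$$\sum_ja_jX_{j,n}\le1/\delta\qquad\text{for all }n.$$

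Fix data in this event, together with $n$ and $f$. The function $\xi_j$ involves only $h_1,\dots,h_{N_j}$ among the sampled voters. Changing measure to the guided law and applying Jensen's inequality gives
$$\log X_{j,n}\ge E_f\sum_{t\le n}\big(\xi_j(Z_t)-\log\mathcal D_te^{\xi_j}\big)-R-N_j\log|\mathcal H|.$$
Average these inequalities with weights $a_j$. By concavity of the logarithm, (11) and (16),
$$\log\frac1\delta\ge-\eta E_f\sum_{t\le n}\ell_J(Z_t)-n\log\big(1-s\langle\ell_J\rangle+\Theta\big)-R-C\Gamma.\tag{17}$$

*Step 4: collecting terms.* By (10) and (12),
$$\eta E_f\sum_{t\le n}\ell_J(Z_t)\le n\big(\eta q_f(\theta)+2\rho\epsilon_0\big).$$
By (10), (13) and $1/2\le1-sp_f\le1$,
$$\log\big(1-s\langle\ell_J\rangle+\Theta\big)\le\log(1-sp_f)-sw+2(\Theta+2\rho\epsilon_0).$$
Substitute these estimates, (14) and (15) into (17). We obtain
$$n\Phi_s(q_f(\theta),p_f)\le\log\frac1\delta+(L+C)\Gamma+Cn\rho(\epsilon_0+\epsilon_1p_f)+nw(CL\rho-s),$$
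where $C$ does not depend on $C_2$. Since $L\rho\le4s/C_2$, the last term is nonpositive when $C_2$ is large.

Finally, $\partial_p\Phi_s\ge s/2$ on $[-1,1]$. Lowering $p_f$ by $C_2L^4s(\epsilon_0+\epsilon_1p_f)\le1$ therefore lowers $\Phi_s$ by at least $\frac12C_2L^4s^2(\epsilon_0+\epsilon_1p_f)$. For large $C_2$ this absorbs the term $C\rho(\epsilon_0+\epsilon_1p_f)$. ∎

**Proof of Theorem 4.** Let $m$ be the power of two with $n\le m<2n$. For all integers $L\ge L_0$, $j\ge0$ and $k\ge1$, apply Lemma 11 with
$$\text{margin }\vartheta=\bar\theta(1-1/L)^j,\qquad s=1-e^{-k/\sqrt m},\qquad\text{failure probability }\frac\delta{8L^2(j+1)^2k^2}.$$
All these statements hold together with probability at least $1-\delta$. On that event, take $f,\theta,q,p$ as in the theorem. Write $D=D(q\|p)$ and $\Gamma=\log|\mathcal H|/\theta^2\ge\log2$.

*Choice of $L$ and $j$.* Let $L=\lceil\theta^2N^*+C_3\log\Lambda\rceil$, where $C_3\ge L_0$ is a large constant. Then $L\le(C_3+3)\Lambda$. Let $j$ be the least index with $\vartheta\le\theta$. Then $\vartheta\ge(1-1/L)\theta$ and $j\le1+L\log(1/\theta)$.

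By (8), for $i=0,1$,
$$\frac L{\vartheta^2}c_i(\vartheta)\ge\frac L{\theta^2}c_i(\theta)-C\ge N^*c_i(\theta)+\frac{C_3}2\log\Lambda-C.$$
So the quantities (9) at margin $\vartheta$ satisfy
$$\epsilon_0\le C\Lambda^{-C_3/2}\,\frac pr,\qquad\epsilon_0\le\epsilon_1\le C\Lambda^{-C_3/2}\,\frac{1-p}r,$$
with $C$ independent of $C_3$. Since $\min(p,1-p)\le2p(1-p)$ and $\Lambda>e$, we can fix $C_3$ so that
$$C_2L^4(\epsilon_0+\epsilon_1p)\le\frac{p(1-p)}{4r\Lambda}.\tag{18}$$

*Choice of $k$.* The function $\phi(\eta)=\Phi_{1-e^{-\eta}}(q,p)$ satisfies $-1/4\le\phi''\le0$ and $\phi'(\eta)\le e^{-\eta}/(1-p)$. It increases to $D$ at $\eta^*=-\log(1-s^*)$, which is infinite if $q=0$. Let $k\ge0$ be the largest integer for which
$$\eta=\frac k{\sqrt m}\le\min\Big\{\eta^*,\ 1+\log\frac n{1-p}\Big\}.$$
Either $\eta^*-\eta\le1/\sqrt n$ or $\eta\ge\log\frac n{1-p}$. In both cases $\phi(\eta)\ge D-1/n$. If $k=0$, then $nD\le1$ and we are done.

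Otherwise put $s=1-e^{-\eta}\le s^*$. By (5),
$$\frac{s^2}{1-sp}\le\frac{(s^*)^2}{1-s^*p}=\frac{(p-q)^2}{p^2(1-p)(1-q)}\le\frac{2D}{p(1-p)}.\tag{19}$$
By (18) and (19), the shift of $p$ in Lemma 11 lowers $\Phi_s$ by at most $D/(2r\Lambda)$.

*Cost of the union bound.* Put $x=8nD/(p(1-p))$, so that $4ns^2\le x$ by (19). If $\eta\le1$, then $\eta\le2s$ and $k^2\le2x$. If $\eta>1$, then $n\le x$ and $\eta\le n/(1-p)$, so $k^2\le2x^3/(1-p)^2$.

Use $\log(1+x)\le\log y+x/y$ with $y=96r\Lambda/(p(1-p))$. In both cases,
$$\log k^2\le3\log(1+x)+C\Lambda\le\frac{nD}{4r\Lambda}+C\Lambda.$$
Also $\log(8L^2(j+1)^2)\le C(\Lambda+\Gamma)$.

*Conclusion.* We have $q_f(\vartheta)\le q$ and $(L+C_2)\log|\mathcal H|/\vartheta^2\le(L+C)\Gamma$. Lemma 11 therefore gives
$$\Big(1-\frac1{r\Lambda}\Big)nD\le N^*\log|\mathcal H|+\log\frac1\delta+C(\Gamma\log\Lambda+\Lambda).$$
The right side is at most $Cr\Lambda\Gamma$. Dividing by $1-1/(r\Lambda)$ thus increases it by at most $C\Gamma$, which proves (3).

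The event used above depends on $n$ only through $m$. A union bound over $m=1,2,4,\dots$ proves the simultaneous statement. ∎

### 6.3 Proof of Corollary 5

Assume $p_f>q$. Apply Theorem 4 with $\bar\theta=1/2$, margin $\min(\theta,1/2)$ and $p=(q+p_f)/2$. Since $\log r\le r-1$, it yields
$$D(q\|p)\le C\Big(\beta+\nu\log\frac e{p(1-p)}\Big).$$
We have $1-q\le2(1-p)$, and hence $(1-q)\log\frac1{1-p}\le1$. By (5),
$$(p-q)^2\le Cp\big(\beta+\nu\log(e/p)\big).$$
If $p\le2q$, this bounds $p_f-q=2(p-q)$ by the square-root term of the corollary.

If $p>2q$, it gives $p\le C(\beta+\nu\log(e/p))$. Then either $p\le\nu$, or $\nu<1$ and $p\le C(\beta+\nu\log(e/\nu))$. Since $p_f\le2p$, the corollary follows. ∎

### 6.4 Proof of Theorem 6

As in Grønlund et al. (2019, 2020), we use a random base class whose convex hull realizes all sparse patterns on a finite set. To obtain its exact size we use a covering argument of the kind familiar from random access codes (Ambainis et al., 2002). All labels are $+1$.

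**Lemma 12** *Let $0<\theta<1$, $i\in\{0,1\}$ and $0<\gamma<\kappa/c_i(\theta)$. Let $k=\gamma n+O(1)$ and $k\le M=O(n)$. For large $n$ there is a class $\mathcal H$ on $M$ points, with $\log|\mathcal H|\le\kappa n$, such that every set $F$ of $k$ points has a voting classifier $f$ with the following property. If $i=0$, then $f\le0$ on $F$ and $f\ge\theta$ elsewhere. If $i=1$, then $f\ge\theta$ on $F$ and $f\le0$ elsewhere.*

**Proof of Lemma 12.** Put $(v,v')=(-\zeta,\theta+\zeta)$ if $i=0$, and $(v,v')=(\theta+\zeta,-\zeta)$ if $i=1$. Here $\zeta>0$ is so small that $\gamma d(v\|v')<\kappa$.

Draw $\lfloor e^{\kappa n}\rfloor$ sign vectors whose coordinates are independent with mean $v'$. Say that a vector *matches* $F$ if exactly $\lfloor k(1+v)/2\rfloor$ of its coordinates in $F$ are positive. By Stirling's formula this has probability $e^{-\gamma nd(v\|v')-o(n)}$, so the expected number of matches is exponential in $n$. By the Chernoff bound, there are at least $n^2$ matches except with probability $e^{-\Omega(n^2)}$.

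Condition on which vectors match. The matching vectors are independent, and their coordinates have mean $v+O(1/n)$ on $F$ and mean $v'$ elsewhere. By Hoeffding's inequality, their average is within $\zeta/2$ of these means in every coordinate, except with probability $2Me^{-\Omega(n^2)}$. This average is the required $f$. A union bound over the at most $2^M$ sets $F$ completes the proof. ∎

Let $K(x,y)=x\log(x/y)-x+y\ge0$.

**Lemma 13** *There is an absolute constant $c>0$ with the following property. If $Y$ is Poisson with mean $y>0$, $0\le x\le y$ and $K=K(x,y)$, then*
$$\Pr(Y\le x)\ge c\,e^{-K}(1+K)^{-3/2}.$$

**Proof of Lemma 13.** We have $K\ge(\sqrt y-\sqrt x)^2$, so $y\le2x+2K$. If $x<1$, the probability is $e^{-y}$, and
$$y-K=x+x\log(y/x)\le1+\log(2+2K).$$

Now let $x\ge1$, $\eta=\log(y/x)$ and $t=\sqrt{x/(1+K)}$. Then $e^\eta\le2+2K$. Also $K\ge x\eta^2/2$, so $\eta t\le\sqrt2$.

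Consider the $\lceil t\rceil$ largest integers $j\le x$. They are nonnegative and satisfy $x-j\le t+1\le2\sqrt x$. By Stirling's formula, each has probability at least $c'/\sqrt x$ under the Poisson law with mean $x$, for an absolute $c'>0$. Passing to mean $y$ multiplies this probability by
$$e^{-K-\eta(x-j)}\ge\frac{e^{-K-\sqrt2}}{2+2K}.$$
Summing over $j$ proves the lemma. ∎

**Proof of Theorem 6.** Condition (4) is strict, so we may decrease $\beta$ and $q$ slightly when they are positive. It therefore suffices to obtain probability $e^{-\beta n-o(n)}$ and margin error $q+o(1)$, provided that the probability tends to one when $\beta=0$ and the margin error is zero when $q=0$.

For any law $\mathbb Q$ of the sample and any event $\mathcal E$, the data processing inequality gives
$$\mathbb Q(\mathcal E)\log\frac1{\mathcal D^n(\mathcal E)}\le\mathrm{KL}(\mathbb Q\|\mathcal D^n)+\log2.$$
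So we look for a law $\mathbb Q$ under which the desired classifier exists with probability tending to one, and for which
$$\mathrm{KL}(\mathbb Q\|\mathcal D^n)\le\beta n+o(n).\tag{20}$$

Put $D=D(q\|p)$, $G=D-\beta$, $A=(1-q)/(1-p)$ and $B=q/p$. If $G\le0$, take a single classifier with error $p$, and let $\mathbb Q$ be i.i.d. with error $q$. Assume from now on that $G>0$.

Let $\lambda_0=\log(r/p)$ and $\lambda_1=\log(r/(1-p))$, and choose $i$ with $N^*=\lambda_i/c_i$. By (4) and $c_i\ge\theta^2/2$, there is a positive $\gamma<\kappa/c_i\le2\kappa/\theta^2$ such that
$$0<G\le\gamma\Big(\lambda_i-\frac{C'}2\log\Lambda\Big).\tag{21}$$

*Case $i=0$.* The function $a\mapsto D(aB\|a)$ is convex and continuous. It vanishes at $0$ and equals $D$ at $p$. Choose $a\in[0,p)$ at which it equals $\beta$, with $a=0$ if $\beta=0$. Convexity gives $\beta\le aD/p$, that is, $p-a\le pG/D$.

By (21), $G\le2\kappa\Lambda/\theta^2$. Hence $D/G=1+\beta/G\ge r/(2\Lambda)$, and
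$$\pi:=\frac{p-a}{1-a}\le\frac{4p\Lambda}r.\tag{22}$$

Take the class of Lemma 12 with $M=\lceil\gamma n/\pi\rceil$ and $k=\lceil\pi M\rceil$. Add one point on which every base classifier errs. Let $\mathcal D$ give this point mass $a$ and spread the remaining mass evenly over the other $M$ points. Define $\tilde{\mathcal D}$ in the same way with $aB$ in place of $a$. Then $\mathbb Q=\tilde{\mathcal D}^n$ satisfies (20), and $\mathbb Q=\mathcal D^n$ if $\beta=0$.

Under $\mathbb Q$, the number of occurrences of each of the $M$ points converges in law to a Poisson variable $Y$ with mean $y=(1-aB)\pi/\gamma$. Put $x=(q-aB)/\gamma\le y$. The chain rule for relative entropy gives
$$G=K\big(q-aB,(1-aB)\pi\big)+K\big(1-q,(1-aB)(1-\pi)\big)\ge\gamma K(x,y).$$
By (21), (22) and Lemma 13, for large $C'$,
$$\Pr(Y\le x)\ge c\,\frac pr\,\Lambda^{C'/2}(1+\Lambda)^{-3/2}>\pi.$$

Changing one example changes the number of points occurring at most $x$ times by at most two. By the bounded differences inequality, at least $k$ of the $M$ points occur at most $x$ times, with $\mathbb Q$-probability tending to one.

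Let $F$ consist of $k$ such points. The corresponding classifier has error at least $a+(1-a)\pi=p$. With $\mathbb Q$-probability tending to one, its margin error is at most $aB+\gamma x+o(1)=q+o(1)$. The margin error is zero if $q=0$.

*Case $i=1$.* Since $\lambda_1\le\log2r$, inequality (21) gives $2r\ge\Lambda^{C'/2}$. So $r\ge64\Lambda$ for large $C'$. In particular $\beta>0$, and
$$D\ge\beta=(r-1)\kappa/\theta^2\ge r\gamma/4.$$

Put $R=\lfloor r/(64\Lambda)\rfloor\ge1$, $k=\lfloor\gamma n\rfloor$ and $M=(R+1)k$, and take the class of Lemma 12. Let $\mathcal D$ give each of the $M$ points mass $p/(Rk)$. Their total mass is at most $2p\le1$. Put the remaining mass on a point where every base classifier is correct.

For each $k$-set $F$, the corresponding classifier errs exactly on the other $Rk$ points, whose mass is $p$. Obtain $\mathcal D_F$ from $\mathcal D$ by multiplying the masses of these points by $B$ and all other masses by $A$. Then $\mathrm{KL}(\mathcal D_F\|\mathcal D)=D$.

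Draw $F$ uniformly, draw $\mathcal S$ from $\mathcal D_F^n$, and let $\mathbb Q$ be the law of $\mathcal S$. The margin error of the classifier for $F$ converges in probability to $q$, and it is zero if $q=0$. Moreover,
$$\mathrm{KL}(\mathbb Q\|\mathcal D^n)=nD-I(F;\mathcal S),$$
where $I(F;\mathcal S)$ is the mutual information.

The count of each of the $M$ points is binomial, with mean $\sigma A$ if the point lies in $F$ and mean $\sigma B$ otherwise, where $\sigma=np/(Rk)\ge p/(R\gamma)$. Guess membership in $F$ by comparing the count with $\sigma(A+B)/2$. By (5),
$$\frac{p(A-B)^2}A=\frac{(p-q)^2}{p(1-p)(1-q)}\ge D.$$
The binomial Chernoff bounds then show that the guess is wrong with probability at most
$$\exp\Big(-\frac{\sigma(A-B)^2}{8A}\Big)\le\exp\Big(-\frac D{8R\gamma}\Big)\le e^{-2\Lambda}.$$

The binary entropy of $\varepsilon$ is at most $2\sqrt\varepsilon$. By Fano's inequality for each point, the conditional entropy of $F$ given $\mathcal S$ is at most $2Me^{-\Lambda}\le2k$. The entropy of $F$ is $\log\binom Mk\ge k\log(R+1)$. By (21), for large $C'$,
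$$I(F;\mathcal S)\ge k\Big(\log\frac r{64\Lambda}-2\Big)\ge nG-o(n).$$
This proves (20) and completes the proof. ∎

## 7. Conclusions

We have shown that margin bounds for voting classifiers over a finite base class need no independence assumption, once the true error is measured under the average conditional distribution. The Emargin bound holds in this generality with a smaller constant, which is best possible. The optimal rate for i.i.d. data also carries over. Its leading coefficient is the quantity $N^*$ in (1), and for error rates up to one half it is the same for independent and for arbitrarily dependent examples.

The results have limits. When the error rate and $r$ are both of constant order, the remainder in Theorem 4 is comparable to the main term, and we determine the bound there only up to a constant factor. The lower bound is asymptotic and uses base classes of exponential size. We have not optimized the constant in the remainder, so Theorem 3 is the version suited to numerical use. It remains open whether dependence changes the exact constant at constant error rate and constant confidence.
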